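\documentclass[a4paper,11pt]{amsart}
\usepackage{amsfonts,amsthm,amssymb,amsmath,a4wide,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ptr}{ptr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\dv}{div}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}

\allowdisplaybreaks

\begin{document}

\title{On the most repulsive determinantal point process on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider all determinantal point processes on $\mathbb{S}^2$ with a Hermitian kernel and constant intensity $N\in\mathbb N$, without assuming any symmetry or smoothness. We prove that their expected pair correlation statistic is at least $(1-o(1))(1-1/N)s^4/32$ as $s\to0$, uniformly in $N$ and in the kernel. The processes attaining this constant correspond to the factorisations $N=nm$ with $n\le m$. They include the spherical ensemble and, if $N$ is a square, the harmonic ensemble. Each process in the class other than the spherical ensemble has a strictly larger statistic than the spherical ensemble for all sufficiently small $s$. We also show that the limit law of the separation distance of the spherical ensemble cannot be improved within the class. The main tool is a sharp spectral inequality: for an arbitrary smooth magnetic field on the unit sphere, the first $N$ eigenvalues of the magnetic Laplacian sum to at least $N(N-1)/2$.
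\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal X$ be a random finite subset of the unit sphere $\Sp$ with intensity measure $N\sigma$, where $N$ is a positive integer and $\sigma$ is the normalised surface measure. Its \textit{pair correlation statistic} is
$$G_{s,N}=\frac1N\,\#\left\{(x,y)\in\mathcal X^2\colon x\neq y,\ \|x-y\|\le \frac{s}{\sqrt N}\right\},\qquad s>0.$$
For independent uniform points, $\E[G_{s,N}]$ tends to $s^2/4$ as $N\to\infty$. Smaller values for small $s$ mean that nearby points repel each other.

Manskova \cite{Manskova} studied this statistic for three determinantal point processes. For jittered sampling its expectation has order $s^3$. For both the spherical ensemble and the harmonic ensemble,
\begin{equation}\label{eq:32}
\lim_{N\to\infty}\E[G_{s,N}]=\frac{s^4}{32}+O(s^6)\quad\text{as}\quad s\to0,
\end{equation}
although the two kernels are quite different. This raises two questions. Can a determinantal process be more repulsive than in \eqref{eq:32}? Why does the same constant occur twice?

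Extremal problems of this kind have been solved under symmetry assumptions. Biscio and Lavancier \cite{BL} treat translation invariant kernels in $\mathbb R^d$. M{\o}ller, Nielsen, Porcu, and Rubak \cite{MNPR} treat kernels on spheres that depend only on the distance, and Beltr\'an, Marzo, and Ortega-Cerd\`a \cite{BMO} compare Riesz energies among projection kernels of this type. In these settings the eigenfunctions of the kernel are known in advance, and one optimises over its eigenvalues.

We answer both questions in the class $\mathcal D_N$ of \emph{all} determinantal point processes on $\Sp$ with a Hermitian kernel and intensity measure $N\sigma$. This class contains the three models of \cite{Manskova}. In Theorem \ref{thm:lower} we prove that every process in $\mathcal D_N$ satisfies
$$\E[G_{s,N}]\ge\left(1-\frac1N\right)\frac{s^4}{32}\left(1+\frac{182}{\log(1/s)}\right)^{-1},\qquad 0<s<1.$$
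The constant $(1-1/N)/32$ is sharp for every $N$. Theorem \ref{thm:equality} shows that it is attained by exactly one process for each factorisation $N=nm$ with $n\le m$. The spherical ensemble belongs to $n=1$ and the harmonic ensemble to $n=m$, which explains \eqref{eq:32}. The term of order $s^6$ breaks the tie, so that the spherical ensemble is the unique most repulsive process in $\mathcal D_N$ as $s\to0$. Theorem \ref{thm:sep} shows that it also has, asymptotically, the stochastically largest separation distance in $\mathcal D_N$.

The difficulty lies in the phase of the kernel, which acts as a magnetic field over which we have no control. We deal with it in Theorem \ref{thm:magnetic}, a sharp lower bound for sums of eigenvalues that holds for every smooth magnetic field on $\Sp$. After some preliminaries we prove this bound, apply it to determinantal processes, and then study the extremal processes and the separation distance. All results concern the two-dimensional sphere and small scales. We do not identify the minimiser of $\E[G_{s,N}]$ for a fixed $s$.

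\section{Preliminaries and Notation}

We refer to \cite{HKPV} for the theory of determinantal point processes. A process in $\mathcal D_N$ has correlation functions $\rho_p(x_1,\dots,x_p)=\det[K(x_i,x_j)]$ with respect to $\sigma$, where
$$K(x,y)=\sum_j\kappa_j\varphi_j(x)\overline{\varphi_j(y)},\qquad \sum_j\kappa_j|\varphi_j(x)|^2=N\quad\text{for a.e. }x.$$
Here $(\varphi_j)$ is a finite or infinite orthonormal system in $L^2(\sigma)$ and $1\ge\kappa_1\ge\kappa_2\ge\dots>0$. The process has exactly $N$ points when $K$ is a projection, but we do not assume this.

The vector $k(x)=N^{-1/2}(\sqrt{\kappa_j}\varphi_j(x))_j$ is a unit vector in the Hilbert space $\mathfrak h=\ell^2$ over the same index set. Let $Q(x)=k(x)k(x)^*$ be the projection onto it. For operators on $\mathfrak h$ we write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Hilbert--Schmidt inner product and norm. For functions on $\Sp$, $\|\cdot\|_2$ is the norm in $L^2(\sigma)$. Then
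$$\rho_2(x,y)=N^2\bigl(1-\langle Q(x),Q(y)\rangle\bigr)\quad\text{and}\quad N\int Q\dd\sigma=\operatorname{diag}(\kappa_j).$$

The following notation makes sense for any measurable map $Q$ from $\Sp$ to the rank one orthogonal projections on $\mathfrak h$. Let $a_\ell$ be the squared norm of the component of degree $\ell$ in the expansion of $Q$ in spherical harmonics, so that $\sum a_\ell=1$. With $\Lambda_\ell=\ell(\ell+1)$, put
$$e(t)=\sum_\ell a_\ell\frac{1-e^{-2t\Lambda_\ell}}{2t},\qquad \mathcal E(Q)=\sum_\ell a_\ell\Lambda_\ell=\|\nabla Q\|_2^2\in[0,\infty].$$
The function $e(t)$ is non-increasing and tends to $\mathcal E(Q)$ as $t\to0$.

\begin{lemma}\label{lem:legendre}
For every process in $\mathcal D_N$ and $0<s\le2\sqrt N$,
$$\frac{s^4}{32N}\,e\!\left(\frac{s^2}{8N}\right)\le\E[G_{s,N}]\le\frac{s^4}{32N}\,\mathcal E(Q).$$
In particular, $s^{-4}\E[G_{s,N}]\to\mathcal E(Q)/(32N)$ as $s\to0$.
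\end{lemma}

\begin{proof}
Under $\sigma\otimes\sigma$ the quantity $v=\|x-y\|^2/4$ is uniform on $[0,1]$. Put $u=s^2/(4N)$. The Funk--Hecke formula gives
$$\E[G_{s,N}]=N\sum_\ell a_\ell\int_0^u\bigl(1-P_\ell(1-2v)\bigr)\dd v,$$
where $P_\ell$ is the Legendre polynomial. Fix $\ell\ge1$ and write $y=u\Lambda_\ell$. It suffices to prove
$$1-e^{-y}\le I\le y,\qquad\text{where}\quad I=\frac2u\int_0^u\bigl(1-P_\ell(1-2v)\bigr)\dd v.$$
On $[-1,1]$ we have $|P_\ell'|\le P_\ell'(1)=\Lambda_\ell/2$ and $|P_\ell''|\le P_\ell''(1)\le\Lambda_\ell^2/8$. Hence $y-y^2/6\le I\le y$. For $y\le2$ we have $1-e^{-y}\le y-y^2/2+y^3/6\le y-y^2/6$, and for $2\le y\le4$ we have $y-y^2/6>1$.

Let $y\ge4$. By Legendre's equation, the function $P_\ell^2+(1-z^2)P_\ell'^2/\Lambda_\ell$ has derivative $2zP_\ell'^2/\Lambda_\ell$, so it is at most $1$ on $[-1,1]$. With $z=1-2u$ this yields
$$\left|\int_0^uP_\ell(1-2v)\dd v\right|=\frac{(1-z^2)|P_\ell'(z)|}{2\Lambda_\ell}\le\sqrt{\frac u{\Lambda_\ell}}.$$
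Thus $I\ge2-2/\sqrt y\ge1$.
\end{proof}

For a positive trace class operator $M$ with eigenvalues $m_1\ge m_2\ge\dots$ we set
$$\Theta(M)=\sum_j(j-1)m_j.$$

\begin{lemma}\label{lem:bathtub}
If $0\le M\le1$ and $\tr M=q$, then $\Theta(M)\ge q(q-1)/2$, with equality only if $M$ is a projection.
\end{lemma}

\begin{proof}
Let $f=m_j$ on $(j-1,j]$. Then
$$\Theta(M)-\frac{q(q-1)}2=\int_0^\infty(y-q)\bigl(f(y)-\mathbf 1_{[0,q]}(y)\bigr)\dd y,$$
and the integrand is non-negative. It vanishes only if $f=\mathbf 1_{[0,q]}$ almost everywhere.
\end{proof}

\section{Magnetic Laplacian}

Berezin \cite{Berezin} and Li and Yau \cite{LY} bounded sums of Dirichlet eigenvalues in $\mathbb R^d$ from below by their semiclassical values. Erd\H os, Loss, and Vougalter \cite{ELV} extended this to constant magnetic fields. The results of Laptev and Weidl \cite{LW} allow arbitrary fields, but give the sharp constant only for Riesz means of order at least $3/2$. We need sums of eigenvalues, that is order $1$, for an arbitrary field and with the exact correction due to the curvature of $\Sp$.

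Let $L$ be a smooth Hermitian line bundle over $\Sp$ with a smooth unitary connection $\nabla$. Its curvature is $-ib$ times the area form, where the real function $b$ is the \textit{magnetic field}. The \textit{magnetic Laplacian} is $H=\nabla^*\nabla$ on the space $\mathcal H$ of square integrable sections. Its form domain is the Sobolev space $W^{1,2}$. We use two standard facts. The $j$th eigenvalue of $H$ is asymptotic to $j$ (Weyl's law), and the operators
$$H_\pm=H\pm b$$
are non-negative (the Bochner--Kodaira identity).

If $b$ is constant, then $B=2|b|$ is an integer and $(L,\nabla)$ is determined by $b$ up to isomorphism. In this case the eigenvalues of $H$ are
\begin{equation}\label{eq:levels}
\ell(\ell+B+1)+\frac B2\quad\text{with multiplicity}\quad2\ell+B+1,\qquad \ell=0,1,\dots,
\end{equation}
see \cite{WY}. The eigenspaces are called \textit{Landau levels}.

\begin{theorem}\label{thm:magnetic}
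Let $(L,\nabla)$ be as above, and let $\Pi$ be an orthogonal projection on $\mathcal H$ of rank $N\ge1$ with range in $W^{1,2}$. Then
$$\tr\Pi H\ge\frac{N(N-1)}2.$$
Equality holds if and only if $b$ is constant and $\Pi$ projects onto the first $n$ Landau levels for some $n$. In that case $N=n(n+B)$.
\end{theorem}

Here $\tr\Pi H$ is understood in the sense of quadratic forms. The proof starts from an exact identity which does not depend on the field. For $\eta>0$ put
$$R_\pm=(H_\pm+\eta)^{-1}\quad\text{and}\quad T=\eta R_-R_+.$$
The operators $R_\pm$ are Hilbert--Schmidt. Hence $T$ is trace class, and it has the same non-zero eigenvalues as the positive operator $\eta R_-^{1/2}R_+R_-^{1/2}$. In particular, $1+rT$ is invertible for $r\ge0$.

\begin{lemma}\label{lem:trace}
For every $\eta>0$ we have $\tr T(1+T)^{-1}=1$.
\end{lemma}

\begin{proof}
Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$, and let $J_k=-i\nabla_{\mathbf e_k\times x}$. These operators are symmetric, and on smooth sections
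$$\sum_kJ_k^2=H,\quad\sum_kx_kJ_k=\sum_kJ_kx_k=0,\quad[J_1,x_2]=[x_1,J_2]=ix_3,\quad[J_1,J_2]=i(J_3+bx_3),$$
together with the cyclic permutations of the last two relations. Let $\tau_1,\tau_2,\tau_3$ be the Pauli matrices. On $\mathcal H\otimes\mathbb C^2$ consider the Dirac operator and the involution
$$D=1+\sum_kJ_k\otimes\tau_k,\qquad\Gamma=\sum_kx_k\otimes\tau_k.$$
The operator $D$ is self-adjoint and elliptic of order one, and the relations above give
\begin{equation}\label{eq:dirac}
D\Gamma=-\Gamma D,\qquad D^2-D=H-b\Gamma.
\end{equation}
We denote by $\ptr$ one half of the partial trace over $\mathbb C^2$. Then $\ptr D=1$ and $\ptr\Gamma=\ptr(D\Gamma)=0$.

Let $z=\pm i\sqrt\eta$ and $S=(D-z)^{-1}$. By \eqref{eq:dirac} we have $(D+z)\Gamma S=-\Gamma$. Multiplying $(D-z)S=1$ by $D-1+z$ and $(D+z)\Gamma S=-\Gamma$ by $D-1-z$, we obtain
$$(H-b\Gamma+\eta+z)S=D-1+z,\qquad(H-b\Gamma+\eta-z)\Gamma S=-(D-1-z)\Gamma.$$
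Apply $\ptr$ to both equations. The right-hand sides become $z$ and $0$. In terms of $S_\pm=\ptr((1\pm\Gamma)S)$, the sum and the difference of the resulting equations read
$$(H_-+\eta)S_++zS_-=z,\qquad(H_++\eta)S_-+zS_+=z.$$
Solving this system gives
$$S_+=(1+T)^{-1}(T+zR_-),\qquad S_-=(1+T^*)^{-1}(T^*+zR_+).$$
The average of $S$ over the two signs of $z$ is $h_\eta(D)$, where $h_\eta(\lambda)=\lambda/(\lambda^2+\eta)$. Therefore
$$\ptr h_\eta(D)=\tfrac12\left(T(1+T)^{-1}+T^*(1+T^*)^{-1}\right).$$
This operator is trace class, and its trace is the real number $\tr T(1+T)^{-1}$.

For $\eta,\eta'>0$ we have $h_\eta(\lambda)-h_{\eta'}(\lambda)=O(|\lambda|^{-3})$, so $h_\eta(D)-h_{\eta'}(D)$ is trace class. It anticommutes with $\Gamma$ and thus has trace zero. It follows that $\tr T(1+T)^{-1}$ does not depend on $\eta$.

Finally, let $\eta\to\infty$. The operator norm of $T$ is at most $1/\eta$, and $R_\pm$ differs from $(H+\eta)^{-1}$ by a relative error $O(1/\eta)$ in Hilbert--Schmidt norm. By Weyl's law,
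$$\tr T(1+T)^{-1}=(1+o(1))\,\eta\tr(H+\eta)^{-2}\longrightarrow1.\qedhere$$
\end{proof}

The next step turns this identity into a decomposition of Lebesgue measure. For $0\le r\le1$ consider the operator
$$W=\begin{pmatrix}\sqrt{H_-}&\sqrt r\\0&\sqrt{H_+}\end{pmatrix}$$
on $\mathcal H\oplus\mathcal H$. Both $W$ and $W^*$ have domain $W^{1,2}\oplus W^{1,2}$, so $WW^*$ and $W^*W$ have compact resolvents. Choose an orthonormal eigenbasis of $WW^*$, with eigenvalues $t_j$, and let $p_j\in\mathcal H$ be the \emph{first} components of its vectors. Choose an orthonormal eigenbasis of $W^*W$, with eigenvalues $t'_k$, and let $q_k\in\mathcal H$ be the \emph{second} components of its vectors. Then
\begin{equation}\label{eq:frames}
\sum_jp_jp_j^*=\sum_kq_kq_k^*=1,\qquad\sum_jt_j\,p_jp_j^*=H_-+r,\qquad\sum_kt_k'\,q_kq_k^*=H_++r
\end{equation}
as quadratic forms. The last two identities follow by computing the norms of $W^*(\psi,0)$ and $W(0,\psi)$. Put $g_{jk}=p_j^*q_k$, and define a positive measure on $[0,\infty)$ by
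$$\nu_r=\sum_{j,k}|g_{jk}|^2\operatorname{Unif}[t_j,t_k'].$$
Here $\operatorname{Unif}[t,t']$ is the uniform probability measure on the interval with endpoints $t$ and $t'$, or the point mass if $t=t'$.

\begin{lemma}\label{lem:lebesgue}
The measure $\nu=\int_0^1\nu_r\dd r$ is Lebesgue measure on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have
$$WW^*=\begin{pmatrix}H_-+r&\sqrt{rH_+}\\\sqrt{rH_+}&H_+\end{pmatrix},\qquad W^*W=\begin{pmatrix}H_-&\sqrt{rH_-}\\\sqrt{rH_-}&H_++r\end{pmatrix}.$$
Taking Schur complements, we find the relevant corners of the resolvents:
\begin{align*}
\sum_j\frac{p_jp_j^*}{t_j+\eta}&=(H_-+\eta+r\eta R_+)^{-1}=(1+rT)^{-1}R_-,\\
\sum_k\frac{q_kq_k^*}{t_k'+\eta}&=(H_++\eta+r\eta R_-)^{-1}=R_+(1+rT)^{-1}.
\end{align*}
The mean of $(y+\eta)^{-2}$ under $\operatorname{Unif}[t,t']$ is $(t+\eta)^{-1}(t'+\eta)^{-1}$. Hence
$$\int\frac{\eta\dd\nu_r(y)}{(y+\eta)^2}=\sum_{j,k}\frac{\eta|g_{jk}|^2}{(t_j+\eta)(t_k'+\eta)}=\tr T(1+rT)^{-2}.$$
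This is continuous in $r$ for every $\eta$, so $\nu_r$ is vaguely continuous in $r$ and $\nu$ is well defined. Integrating in $r$ and using Lemma \ref{lem:trace}, we get
$$\int\frac{\eta\dd\nu(y)}{(y+\eta)^2}=\tr T(1+T)^{-1}=1=\int_0^\infty\frac{\eta\dd y}{(y+\eta)^2}$$
for all $\eta>0$. Since $(y+\eta)^{-2}=\int_0^\infty\theta e^{-\theta y}e^{-\theta\eta}\dd\theta$, the claim follows by applying the uniqueness theorem for the Laplace transform twice.
\end{proof}

It remains to compare $\nu_r$ with the spectrum of $H+r$. This is done by completing a square. The argument may be viewed as a non-commutative form of the Hermite--Hadamard inequality for the convex function $(N-y)_+$.

\begin{proof}[Proof of Theorem \ref{thm:magnetic}]
Fix $r$, and put $f_{jk}=p_j^*\Pi q_k$ and
$$\alpha_{jk}=\frac{|t_j-N|+|t_k'-N|}2,\qquad\beta_{jk}=\frac{(N-t_j)_++(N-t_k')_+}2.$$
We read $\beta_{jk}/\alpha_{jk}$ as $0$ when $\alpha_{jk}=0$. Two elementary identities hold:
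\begin{equation}\label{eq:ab}
\alpha_{jk}-2\beta_{jk}=\frac{t_j+t_k'}2-N,\qquad\frac{\beta_{jk}^2}{\alpha_{jk}}=\int(N-y)_+\dd\operatorname{Unif}[t_j,t_k'](y).
\end{equation}
Indeed, both sides of the second identity equal $\alpha_{jk}$ if both endpoints are at most $N$, and vanish if both are at least $N$. If the endpoints are $t<N<t'$, both sides equal $(N-t)^2/(2(t'-t))$.

Since $\Pi$ is a projection, \eqref{eq:frames} gives
\begin{equation}\label{eq:rows}
\sum_k|f_{jk}|^2=\sum_kf_{jk}\overline{g_{jk}}=\|\Pi p_j\|_2^2,\qquad\sum_j|f_{jk}|^2=\sum_jf_{jk}\overline{g_{jk}}=\|\Pi q_k\|_2^2.
\end{equation}
Each of $\alpha_{jk}$ and $\beta_{jk}$ is the sum of a function of $j$ and a function of $k$. Using \eqref{eq:rows}, \eqref{eq:ab}, and \eqref{eq:frames}, we therefore obtain
\begin{align*}
\sum_{j,k}\alpha_{jk}\left|f_{jk}-\frac{\beta_{jk}}{\alpha_{jk}}g_{jk}\right|^2
&=\sum_j\frac{t_j-N}2\|\Pi p_j\|_2^2+\sum_k\frac{t_k'-N}2\|\Pi q_k\|_2^2+\int(N-y)_+\dd\nu_r(y)\\
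&=\tr\Pi H+N(r-N)+\int(N-y)_+\dd\nu_r(y).
\end{align*}
All sums converge absolutely, because $\ran\Pi\subset W^{1,2}$ and only finitely many of the $t_j$ and $t_k'$ are below $N$. We integrate over $r\in[0,1]$. By Lemma \ref{lem:lebesgue} the last term contributes $N^2/2$, so
\begin{equation}\label{eq:sos}
\tr\Pi H-\frac{N(N-1)}2=\int_0^1\sum_{j,k}\alpha_{jk}\left|f_{jk}-\frac{\beta_{jk}}{\alpha_{jk}}g_{jk}\right|^2\dd r\ge0.
\end{equation}

Suppose that equality holds. Then for some $r$ we have $\alpha_{jk}f_{jk}=\beta_{jk}g_{jk}$ for all $j,k$. Multiplying by $\overline{f_{jk}}$ and summing with the help of \eqref{eq:rows}, we get
$$\sum_j(t_j-N)_+\|\Pi p_j\|_2^2+\sum_k(t_k'-N)_+\|\Pi q_k\|_2^2=0.$$
Thus $\Pi p_j=0$ if $t_j>N$, and $\Pi q_k=0$ if $t_k'>N$. Consequently
$$\beta_{jk}(g_{jk}-f_{jk})=(\alpha_{jk}-\beta_{jk})f_{jk}=0$$
for all $j,k$. This shows that $\Pi p_j=p_j$ if $t_j<N$, and $\Pi q_k=q_k$ if $t_k'<N$. By \eqref{eq:frames}, the spaces $\ran\Pi$ and $\ker\Pi\cap W^{1,2}$ are then orthogonal with respect to both forms $H_\pm+r-N$. Hence $\ran\Pi$ is invariant under $H$ and under multiplication by $b$.

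Since $\ran\Pi$ is finite-dimensional, there is a non-zero polynomial $F$ with $F(b)\psi=0$ for all $\psi\in\ran\Pi$. Take for $\psi$ an eigensection of $H$. By unique continuation it is non-zero on a dense set. So the continuous function $b$ takes finitely many values and is constant.

For constant $b$, put $N_\ell=\ell(\ell+B)$. By \eqref{eq:levels}, the $\ell$th Landau level accounts for the eigenvalues with indices $N_\ell<j\le N_{\ell+1}$. Their common value is $(N_\ell+N_{\ell+1}-1)/2$, which is the mean of $j-1$ over these indices. The sum of the first $N$ eigenvalues therefore equals $\sum_{j\le N}(j-1)$ exactly when $N=N_n$ for some $n$. In that case there is a gap after the $N$th eigenvalue, and the minimising projection is unique.
\end{proof}

\section{Determinantal point processes}

We now prove the lower bound for the pair correlation statistic.

\begin{theorem}\label{thm:lower}
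For every $N\ge1$, every process in $\mathcal D_N$, and $0<s<1$, we have
$$\E[G_{s,N}]\ge\left(1-\frac1N\right)\frac{s^4}{32}\left(1+\frac{182}{\log(1/s)}\right)^{-1}.$$
\end{theorem}

For a smooth kernel, the lines $\ran Q(x)$ form a line bundle to which Theorem \ref{thm:magnetic} applies. In general $Q$ is only measurable, and we need a bound that is uniform in $Q$. We therefore smooth $Q$ and project it back to the rank one projections, as Schoen and Uhlenbeck \cite{SU} do for Sobolev maps on surfaces. Where this projection is not defined, we use a cut-off.

\begin{lemma}\label{lem:bundle}
Let $\widetilde Q$ be a smooth map from an open set $\Omega\subset\Sp$ to the rank one projections on $\mathfrak h$. Let $\chi$ be a real Lipschitz function with compact support in $\Omega$. Then
$$\Theta\left(\int\chi^2\widetilde Q\dd\sigma\right)\le\int\left(|\nabla\chi|^2+\tfrac12\chi^2|\nabla\widetilde Q|^2\right)\dd\sigma.$$
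\end{lemma}

\begin{proof}
Let $L$ be the line bundle over $\Omega$ with fibres $\ran\widetilde Q(x)$ and with the unitary connection $\psi\mapsto\widetilde Q\,\mathrm d\psi$. If $\Omega\ne\Sp$, then $L$ is trivial, since no component of $\Omega$ is compact. Cutting off the connection form outside a neighbourhood of the support of $\chi$, we obtain a connection on the trivial bundle over $\Sp$. Thus Theorem \ref{thm:magnetic} applies in all cases to sections supported in the support of $\chi$.

Define $V\colon\mathfrak h\to\mathcal H$ by $Vw=\chi\widetilde Qw$. Then $V^*V=\int\chi^2\widetilde Q\dd\sigma$. Let $m_1\ge m_2\ge\dots$ be its non-zero eigenvalues, with orthonormal eigenvectors $w_j$. The sections $\psi_j=m_j^{-1/2}Vw_j$ are orthonormal. By Theorem \ref{thm:magnetic}, $\sum_{j\le n}\|\nabla\psi_j\|_2^2\ge\sum_{j\le n}(j-1)$ for every $n$. Summation by parts gives
$$\sum_j(j-1)m_j\le\sum_jm_j\|\nabla\psi_j\|_2^2\le\int|\widetilde Q\,\nabla(\chi\widetilde Q)|^2\dd\sigma.$$
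Differentiating $\widetilde Q^2=\widetilde Q$ shows that $\widetilde Q(\nabla\widetilde Q)\widetilde Q=0$ and $|\widetilde Q\nabla\widetilde Q|^2=\frac12|\nabla\widetilde Q|^2$. The claim follows.
\end{proof}

For a measurable map $Q$ to the rank one projections and $t>0$, put
$$U_t=e^{t\Delta}Q\quad\text{and}\quad\delta_t=1-|U_t|^2.$$
Then $U_t$ is smooth, $U_t(x)$ is a positive operator of trace one, and $0\le\delta_t\le1$. The expansion in spherical harmonics gives
\begin{equation}\label{eq:heat}
\int\delta_t\dd\sigma=2t\,e(t),\qquad\|\nabla U_t\|_2^2\le e(t).
\end{equation}

\begin{lemma}\label{lem:smooth}
For each $t>0$ there is an operator $M_t$ with $0\le M_t\le\int Q\dd\sigma$ such that
$$\tr M_t\ge1-12t\,e(t)\quad\text{and}\quad2\Theta(M_t)\le e(t)+18\|\nabla\delta_t\|_2^2.$$
Moreover, for every $t_0>0$,
\begin{equation}\label{eq:scales}
\int_{t_0}^\infty\|\nabla\delta_t\|_2^2\,\frac{\mathrm dt}t\le10\,e(t_0).
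\end{equation}
\end{lemma}

\begin{proof}
We omit the index $t$ from $U_t$ and $\delta_t$. The largest eigenvalue of $U$ is at least $|U|^2=1-\delta$, so all other eigenvalues are at most $\delta$. On $\Omega=\{\delta<1/2\}$ the projection $\widetilde Q$ onto the top eigenvector is therefore smooth. First order perturbation theory gives $(1-2\delta)|\nabla\widetilde Q|\le|\nabla U|$.

Take $\chi=(1-3\delta)_+$ and $M_t=\int\chi^2\widetilde Q\dd\sigma$. Then
$$\chi^2\widetilde Q\le U,\qquad\chi^2\ge1-6\delta,\qquad\chi|\nabla\widetilde Q|\le|\nabla U|,\qquad|\nabla\chi|\le3|\nabla\delta|.$$
The assertions about $M_t$ follow from \eqref{eq:heat} and Lemma \ref{lem:bundle}.

To prove \eqref{eq:scales}, note that $\partial_t\delta=\Delta\delta+2|\nabla U|^2$. Hence
$$\frac{\mathrm d}{\mathrm dt}\frac{\|\delta\|_2^2}{2t}+\frac{\|\nabla\delta\|_2^2}t=\int\left(\frac{2\delta|\nabla U|^2}t-\frac{\delta^2}{2t^2}\right)\dd\sigma\le2\int|\nabla U|^4\dd\sigma.$$
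Integrating by parts and using $|U|\le1$, we get
$$\int|\nabla U|^4\dd\sigma\le\int|\nabla U|^2\left(|\Delta U|+2|\nabla^2U|\right)\dd\sigma.$$
Bochner's formula gives $\|\nabla^2U\|_2\le\|\Delta U\|_2$, so $\int|\nabla U|^4\dd\sigma\le9\|\Delta U\|_2^2$ by the Cauchy--Schwarz inequality. Since $\int_{t_0}^\infty\|\Delta U\|_2^2\dd t=\frac12\|\nabla U_{t_0}\|_2^2$, the left-hand side of \eqref{eq:scales} is at most
$$\frac{\|\delta_{t_0}\|_2^2}{2t_0}+9\|\nabla U_{t_0}\|_2^2.$$
By \eqref{eq:heat} and $\delta^2\le\delta$, this is at most $10\,e(t_0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $t_0=s^2/(8N)$ and $e_0=e(t_0)$. By \eqref{eq:scales} there is $t\in[t_0,t_0/s]$ with $\|\nabla\delta_t\|_2^2\le10e_0/\log(1/s)$. For this $t$ we have $0\le NM_t\le\operatorname{diag}(\kappa_j)\le1$. The trace $q$ of $NM_t$ satisfies
$$0\le N-q\le12Nt\,e_0\le\tfrac32se_0.$$
Lemmas \ref{lem:bathtub} and \ref{lem:smooth} now give
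$$N(N-1)-3Nse_0\le q(q-1)\le2\Theta(NM_t)\le Ne_0\left(1+\frac{180}{\log(1/s)}\right).$$
Since $3s\le2/\log(1/s)$, we obtain $N-1\le e_0\,(1+182/\log(1/s))$. It remains to apply Lemma \ref{lem:legendre}.
\end{proof}

The bound is uniform in $N$, so the limits may be taken in the order used in \cite{Manskova}. Together with \eqref{eq:32}, it gives
$$\lim_{s\to0}\ \liminf_{N\to\infty}\ \inf_{\mathcal D_N}\frac{\E[G_{s,N}]}{s^4}=\frac1{32}.$$

\begin{remark}
Some assumption on the intensity is necessary. Choosing one uniform point in each of $N$ caps with disjoint closures defines a determinantal process with a Hermitian kernel for which $G_{s,N}=0$ when $s$ is small.
\end{remark}

For the study of equality we record the limit $t\to0$ of Lemma \ref{lem:smooth}.

\begin{prop}\label{prop:energy}
Every measurable map $Q$ from $\Sp$ to the rank one projections on $\mathfrak h$ satisfies
$$\mathcal E(Q)\ge2\,\Theta\left(\int Q\dd\sigma\right).$$
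\end{prop}

\begin{proof}
We may assume $\mathcal E(Q)<\infty$. Letting $t_0\to0$ in \eqref{eq:scales}, we find a sequence $t\to0$ along which $\|\nabla\delta_t\|_2\to0$. Since $M_t\le\int Q\dd\sigma$ and $\tr M_t\to1$, the operators $M_t$ converge to $\int Q\dd\sigma$ in trace norm. Their eigenvalues converge as well, and the claim follows from Lemma \ref{lem:smooth} and Fatou's lemma.
\end{proof}

\section{Landau ensembles}

The extremal processes come from constant magnetic fields. They are spherical analogues of the polyanalytic Ginibre ensembles of Haimi and Hedenmalm \cite{HH}.

Let $N=nm$ with $1\le n\le m$, and put $B=m-n$. Let $\zeta\colon\Sp\to\mathbb C^2$ be a measurable section of the Hopf fibration, so that $|\zeta(y)^*\zeta(x)|^2=(1+x\cdot y)/2$. In a unit frame, and up to complex conjugation according to the sign of $b$, the projection onto the $\ell$th Landau level has the kernel
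$$(2\ell+B+1)\,\bigl(\zeta(y)^*\zeta(x)\bigr)^BP_\ell^{(0,B)}(x\cdot y),$$
where $P_\ell^{(\alpha,\beta)}$ is the Jacobi polynomial. This is the addition theorem for monopole harmonics \cite{WY2}. By the Christoffel--Darboux formula, the sum over $\ell<n$ is
$$K_{n,m}(x,y)=m\,\bigl(\zeta(y)^*\zeta(x)\bigr)^{m-n}P_{n-1}^{(1,m-n)}(x\cdot y).$$
We call the process with this kernel the \textit{Landau ensemble} $\mathcal X_{n,m}$. It has exactly $N$ points and belongs to $\mathcal D_N$. The process $\mathcal X_{1,N}$ is the spherical ensemble, and $\mathcal X_{n,n}$ is the harmonic ensemble of degree $n-1$.

\begin{prop}\label{prop:landau}
For the Landau ensemble $\mathcal X_{n,m}$ we have, as $s\to0$,
$$\E[G_{s,N}]=\left(1-\frac1N\right)\frac{s^4}{32}-\frac{(N-1)(5N-11)+(m-n)^2}{2304\,N^2}\,s^6+O(s^8).$$
\end{prop}

\begin{proof}
With $v=\|x-y\|^2/4$ we have $|K_{n,m}|^2/N^2=(1-v)^BF(v)^2$, where
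$$F(v)={}_2F_1(1-n,m+1;2;v)=1-\frac{N-B-1}2\,v+\frac{(N-B-1)(N-2B-4)}{12}\,v^2+O(v^3).$$
Multiplying out gives
$$\frac{\rho_2}{N^2}=(N-1)v-\frac{(N-1)(5N-11)+B^2}{12}\,v^2+O(v^3).$$
We integrate over $0\le v\le s^2/(4N)$ and multiply by $N$.
\end{proof}

\begin{theorem}\label{thm:equality}
A process in $\mathcal D_N$ satisfies
$$\lim_{s\to0}\frac{\E[G_{s,N}]}{s^4}=\frac1{32}\left(1-\frac1N\right)$$
if and only if it is one of the Landau ensembles $\mathcal X_{n,m}$ with $nm=N$. These processes are pairwise distinct. For every $\mathcal X\in\mathcal D_N$ other than the spherical ensemble there is $s_0=s_0(\mathcal X)>0$ such that
$$\E_{\mathcal X}[G_{s,N}]>\E_{\mathcal X_{1,N}}[G_{s,N}]\quad\text{for}\quad0<s<s_0.$$
\end{theorem}

\begin{proof}
By Proposition \ref{prop:landau}, the Landau ensembles attain the stated limit and have different coefficients of $s^6$.

Conversely, suppose that the limit is attained. Then $\mathcal E(Q)=N-1$ by Lemma \ref{lem:legendre}. Proposition \ref{prop:energy} gives $\Theta(\operatorname{diag}(\kappa_j))\le N(N-1)/2$. By Lemma \ref{lem:bathtub}, $K$ is a projection of rank $N$. Thus $\mathfrak h=\mathbb C^N$ and $\int Q\dd\sigma=I/N$.

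We show that $Q$ is smooth. Let $\xi$ be a smooth function with values in the skew-Hermitian matrices, and let $Q_\varepsilon=e^{\varepsilon\xi}Qe^{-\varepsilon\xi}$. Then
$$\frac{\mathrm d}{\mathrm d\varepsilon}\Big|_{\varepsilon=0}\mathcal E(Q_\varepsilon)=2\int\tr\bigl(\nabla\xi\cdot[Q,\nabla Q]\bigr)\dd\sigma.$$
If $\int[\xi,Q]\dd\sigma=0$, then $\int Q_\varepsilon\dd\sigma=I/N+O(\varepsilon^2)$. In this case Proposition \ref{prop:energy} gives $\mathcal E(Q_\varepsilon)\ge\mathcal E(Q)-O(\varepsilon^2)$, and the derivative vanishes. The derivative is therefore a linear function of the matrix $\int[\xi,Q]\dd\sigma$. This means that
$$\dv[Q,\nabla Q]=[C,Q]$$
in the sense of distributions, for a constant Hermitian matrix $C$. Since $\nabla Q=[Q,[Q,\nabla Q]]$, we obtain
\begin{equation}\label{eq:EL}
\Delta Q=\sum_i\bigl[\nabla_iQ,[Q,\nabla_iQ]\bigr]+\bigl[Q,[C,Q]\bigr].
\end{equation}
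We follow H\'elein's argument for harmonic maps into homogeneous spaces \cite{Helein}. In a conformal coordinate disc, the field $[Q,\nabla Q]$ has bounded divergence. So it equals $\nabla g+\nabla^\perp h$ with $\nabla g$ bounded and $h\in W^{1,2}$. The right-hand side of \eqref{eq:EL} is then the sum of an $L^2$ function and of Jacobians of $W^{1,2}$ functions. By Wente's lemma, $Q$ is continuous. Continuous weak solutions of a system such as \eqref{eq:EL}, whose right-hand side is smooth and quadratic in the gradient, are smooth (see \cite{Helein,LU}).

Now let $L$ be the line bundle with fibres $\ran Q(x)$ and connection $Q\,\mathrm d$. If $w_1,\dots,w_N$ is the standard basis of $\mathbb C^N$, the sections $\sqrt N\,Qw_j$ are orthonormal. Let $\Pi$ be the projection onto their span. As in the proof of Lemma \ref{lem:bundle},
$$\tr\Pi H=\frac N2\,\mathcal E(Q)=\frac{N(N-1)}2.$$
By Theorem \ref{thm:magnetic}, the field is constant and $\Pi$ projects onto the first $n$ Landau levels, where $N=n(n+B)$. In the measurable unit frame $k(x)$, the kernel of $\Pi$ is $Nk(x)^*k(y)=\overline{K(x,y)}$. Neither a change of unit frame nor complex conjugation affects the determinants $\det[K(x_i,x_j)]$. Hence the process is $\mathcal X_{n,n+B}$.

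It remains to prove the last assertion. If $\mathcal X$ is not a Landau ensemble, then the limit of $s^{-4}\E[G_{s,N}]$, which exists in $[0,\infty]$ by Lemma \ref{lem:legendre}, is strictly larger than for $\mathcal X_{1,N}$. This follows from Theorem \ref{thm:lower} and the first part. If $\mathcal X=\mathcal X_{n,m}$ with $n>1$, then $m-n<N-1$, and Proposition \ref{prop:landau} applies.
\end{proof}

In particular, for prime $N$ the spherical ensemble is already singled out by the coefficient of $s^4$. For square $N>1$ the harmonic ensemble has the same coefficient, but it is the least repulsive of the Landau ensembles at the next order. As $N\to\infty$, its coefficient of $s^6$ tends to $-5/2304$, compared with $-6/2304$ for the spherical ensemble.

\section{Separation distance}

Let $\sep(\mathcal X)$ be the smallest Euclidean distance between two points of $\mathcal X$, or $\infty$ if there are fewer than two points. For the spherical ensemble, Alishahi and Zamani \cite{AZ} proved that
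$$\lim_{N\to\infty}\mathbb P\left(N^{3/4}\sep(\mathcal X_{1,N})>a\right)=e^{-a^4/64},\qquad a>0.$$
Since Theorem \ref{thm:lower} allows $s$ to depend on $N$, it implies that this law is the best possible one in $\mathcal D_N$.

\begin{theorem}\label{thm:sep}
For every $a>0$ there is a constant $C_a$ such that, for all $N\ge2$ and all $\mathcal X\in\mathcal D_N$,
$$\mathbb P\left(N^{3/4}\sep(\mathcal X)>a\right)\le e^{-a^4/64}+\frac{C_a}{\log N}.$$
\end{theorem}

\begin{proof}
We may assume that $N$ is large. All implied constants depend only on $a$. Call an unordered pair of points \emph{close} if their distance is at most $aN^{-3/4}$. By Theorem \ref{thm:lower} with $s=aN^{-1/4}$, the expected number of close pairs is
$$\mu=\frac N2\,\E[G_{s,N}]\ge\frac{a^4}{64}-O\left(\frac1{\log N}\right).$$
Cut $\mathbb R^3$ by a uniformly shifted grid of cubes of side $N^{-5/8}$. A given close pair is separated with probability at most $\sqrt3\,aN^{-1/8}$. We can therefore fix a shift with the following property. If $A_1,A_2,\dots$ are the resulting cells of $\Sp$ and $Y_i$ is the number of close pairs inside $A_i$, then
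$$\sum_i\E[Y_i]\ge\left(1-\sqrt3\,aN^{-1/8}\right)\mu.$$
Each cell has diameter at most $\sqrt3N^{-5/8}$, so $N\sigma(A_i)\le N^{-1/4}$.

Let $Z_i$ be the number of points in $A_i$. Considering the cases $Z_i\le1$, $Z_i=2$, and $Z_i\ge3$, we see that $\mathbf 1_{\{Y_i\ge1\}}\ge Y_i-Y_i(Z_i-2)$. Fischer's inequality for positive semidefinite matrices gives $\rho_3(x,y,z)\le N\rho_2(x,y)$. Hence $\E[Y_i(Z_i-2)]\le N\sigma(A_i)\,\E[Y_i]$ and
$$\mathbb P(Y_i\ge1)\ge\left(1-N^{-1/4}\right)\E[Y_i].$$

Determinantal processes with Hermitian kernels are negatively associated \cite{Lyons}. In particular, for decreasing events that depend on disjoint regions, the probability of their intersection is at most the product of their probabilities. Applying this to the events $\{Y_i=0\}$, we get
$$\mathbb P\left(N^{3/4}\sep(\mathcal X)>a\right)\le\prod_i\mathbb P(Y_i=0)\le\exp\Big(-\sum_i\mathbb P(Y_i\ge1)\Big)\le\exp\left(-\frac{a^4}{64}+O\left(\frac1{\log N}\right)\right).\qedhere$$
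\end{proof}

For comparison, the separation distance has order $N^{-1}$ for independent points and $N^{-1/2}$ for optimal packings. With a Hermitian kernel and constant intensity, a determinantal process cannot exceed the intermediate order $N^{-3/4}$, and on this scale none is asymptotically better than the spherical ensemble.

\end{document}
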